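# POINTWISE ADAPTIVE IMAGE DENOISING: A SHORT PROOF OF A CORRECTED RISK BOUND

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07; Secondary 62G20.

*Key words and phrases.* image, pointwise risk, data-driven window, residual test, Lepski's method.

**Abstract.** We revisit Spokoiny's risk bound for the estimator which averages a noisy piecewise constant image over the largest window passing a residual test. As originally stated, the bound is false. We prove it after two additions to its hypotheses. One is a sign condition, automatic for black-white images. The other is a limit $n^\beta$, $0<\beta<3r/2$, on the number of candidate windows, where $n$ is the number of pixels and $r$ is the power of the loss. The proof combines one inequality, valid for every outcome, with Hölder's inequality. It gives the asymptotically best constant, and it gives the original constant if also $\beta<1/2$ and $n$ is large. Examples show that the sign condition cannot be dropped and that neither limit on $\beta$ can be raised.

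## 1. Introduction

Local averaging removes noise from an image, but it blurs the edges unless the window is fitted to the region around each pixel. The problem is to find such a window from the data and to control the resulting error.

Pointwise adaptive selection of an estimator goes back to Lepski (1990). Spokoiny (1998) developed a version with an adaptive window for univariate functions with jumps. The extension to images is due to Spokoiny's preprint *Image denoising: pointwise adaptive approach*, cited below as [S], and to Polzehl and Spokoiny (2003). The main result of [S], its Theorem 3.1, compares the risk of the selected window with that of the largest window inside the correct region. Its proof uses three propositions on fixed windows, a truncation of the noise and a case analysis.

In this paper we give a one-page, self-contained proof of a corrected form of that theorem. A correction is unavoidable, because the printed hypotheses do not imply the printed bound with any constant. We add a sign condition and a bound $n^\beta$, $\beta<3r/2$, on the number of windows. The printed constant is recovered when, in addition, $\beta<1/2$ and $n$ is large. These conditions cover the edge estimation problem of [S].

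Several ingredients are known. The observations that an ideal window is rarely rejected, that a window straddling an edge is rarely accepted, and that an accepted window inherits the accuracy of its subwindows are all in [S]. Controlling the error by a maximum of normalized noise terms is standard, see Goldenshluger and Nemirovski (1997) and Juditsky and Nemirovski (2009). The latter paper also treats the exceptional event by the Cauchy–Schwarz inequality. Goldenshluger and Lepski (2008) account for the size of an unordered family of estimators in a different selection rule.

The simplification here is to attach one subwindow to each candidate in advance. The error is then bounded, for every outcome, by a product of two factors whose moments are immediate. Our comparisons and counterexamples refer to [S]. We have not been able to consult the proofs in the journal paper of 2003 and make no claim about them.

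The observations are
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\quad n\ge2, \tag{1.1}$$
with fixed design points $X_i\in[0,1]^d$ and independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma>0$ is known. The cube is partitioned into regions $A_1,\dots,A_M$, and
$$f(x)=\sum_{m=1}^M a_m\mathbf 1(x\in A_m). \tag{1.2}$$
We estimate $a=f(x^0)$ at a given point $x^0$, and write $A$ for the region containing $x^0$.

Section 2 recalls the procedure. Section 3 states and proves the bound. Section 4 treats the equidistant design and states the counterexamples, which are verified in the Appendix.

## 2. Estimation procedure

A window is a subset $U$ of the cube containing $N_U\ge2$ design points. Denote by $\hat f_U$ and $\bar f_U$ the averages of $Y_i$ and of $f(X_i)$ over these points.

Fix $\alpha,r>0$ and a finite family $\mathcal U$ of candidate windows. Each $U\in\mathcal U$ has a family $\mathcal V(U)$ of *testing windows* $V\subseteq U$, with
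$$\#\mathcal V(U)\le n^\alpha. \tag{2.1}$$
The variance of $\hat f_V-\hat f_U$ is $\sigma_{U,V}^2=\sigma^2(N_V^{-1}-N_U^{-1})$. With $0/0=0$, put
$$T_U=\max_{V\in\mathcal V(U)}\frac{|\hat f_V-\hat f_U|}{\sigma_{U,V}},\qquad t=\sqrt{2(\alpha+r)},\qquad \lambda=t\sqrt{\log n}.$$
The window $U$ is *accepted* if $T_U\le\lambda$. Let $\hat U$ be an accepted window with the most design points, and set
$$\hat f(x^0)=\hat f_{\hat U}.$$

If no window is accepted, [S] leaves the estimator undefined. In that case we let $\hat U$ minimize $T_U$. Ties are broken by a fixed ordering. Thus in all cases
$$T_{\hat U}\le\max\{\lambda,T_U\}\qquad\text{for every }U\in\mathcal U. \tag{2.2}$$

## 3. Main results

Let $U^*$ be an *ideal* window, that is, a member of $\mathcal U$ contained in $A$ with the most design points, and let $N^*=N_{U^*}$. We assume that it exists, since otherwise [S] sets $N^*=0$ and the bound is void.

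The assumptions of [S] involve an integer $K\ge1$ and a number $\epsilon>0$. We write the third one in an equivalent form, as an alternative.

$(U.1)$ The point $x^0$ belongs to all candidate windows.

$(U.2)$ For any $U,U'\in\mathcal U$, some $V\in\mathcal V(U)$ satisfies $V\subseteq U\cap U'$ and $N_V\ge K$.

$(U.3)$ Each $U\in\mathcal U$ with $N_U\ge N^*$ has at least one of the following:

- (a) a testing window $V\subseteq A$ with $N_V\ge\epsilon N_U$;
- (b) a testing window $W$ disjoint from $A$ with $N_W\ge K$.

The contrast condition of [S] is
$$|a_m-a|\ge\Delta:=2\sigma K^{-1/2}\big(\lambda+\sqrt{2r\log n}\,\big)\qquad\text{whenever }A_m\ne A. \tag{3.1}$$

Under these assumptions and $|a_m|\le1$, Theorem 3.1 of [S] asserts that
$$\boldsymbol E_f|\hat f(x^0)-f(x^0)|^r\le\Big(C\,\frac{\sigma^2\log n}{\epsilon N^*}\Big)^{r/2} \tag{3.2}$$
with $C=(t+1)^2$. We need two further conditions.

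$(U.4)$ Whenever (a) fails in $(U.3)$, the window $W$ in (b) can be chosen so that $f-a$ has constant sign on it.

$(U.5)$ $\#\mathcal U\le n^\beta$.

**Discussion 3.1.** Condition $(U.4)$ is automatic for black-white images, and more generally when $A$ is the darkest or the brightest region. The proof in [S] tacitly uses more, since it applies a proposition which requires $f$ to be constant on $W$. That proof also applies estimates for a fixed window to the random window $\hat U$. Condition $(U.5)$ pays for this step.

**Theorem 3.1.** *Assume (1.1), (1.2), (2.1), (3.1) and $(U.2)$–$(U.5)$, with $0<\beta<3r/2$. Then for every $n\ge2$ the bound (3.2) holds with a constant $C=C_n$ depending only on $n,\alpha,\beta,r$, and*
$$C_n\downarrow\big(t+\sqrt{2\beta}\,\big)^2\qquad\text{as }n\to\infty.$$
*In particular, if also $\beta<1/2$, then (3.2) holds with $C=(t+1)^2$ for all $n\ge n_0(\alpha,\beta,r)$.*

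**Remark 3.1.** Neither $(U.1)$ nor a bound on the levels $a_m$ is needed. The constant $C_n$ is given explicitly in (3.8). Since it decreases, $C=C_2$ serves for all $n$.

### 3.1. Proof of Theorem 3.1

Write $\|X\|_q=(\boldsymbol E_f|X|^q)^{1/q}$. The only distributional fact we use is that independent standard normal variables $\zeta,\zeta'$ satisfy
$$\boldsymbol P(\zeta^2\ge2u)\le\boldsymbol P(\zeta^2+\zeta'^2\ge2u)=e^{-u},\qquad u\ge0. \tag{3.3}$$

*A product bound.* For each window $V$, the variable $\zeta_V=\sigma^{-1}N_V^{1/2}(\hat f_V-\bar f_V)$ is standard normal. Since $\sigma_{U,V}\le\sigma N_V^{-1/2}$, the triangle inequality gives
$$|\hat f_U-\bar f_V|\le\sigma\,(T_U+|\zeta_V|)\,N_V^{-1/2},\qquad U\in\mathcal U,\ V\in\mathcal V(U). \tag{3.4}$$

For each $U$, fix a testing window $V_U\subseteq A$ with the most design points. By $(U.2)$ with $U'=U^*$, it exists and $N_{V_U}\ge K$. This choice does not depend on the observations. Put
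$$\Lambda=\max\{\lambda,T_{U^*}\},\qquad Z=\max_{U\in\mathcal U}|\zeta_{V_U}|,\qquad \hat N=N_{V_{\hat U}}.$$
Since $\bar f_{V_U}=a$, inequalities (2.2) and (3.4) give, for every outcome,
$$|\hat f(x^0)-a|\le\sigma\,(\Lambda+Z)\,\hat N^{-1/2}. \tag{3.5}$$

*The first factor.* As $f$ is constant on $U^*$, the statistic $T_{U^*}$ is the largest modulus of at most $n^\alpha$ variables, each standard normal or zero. By (3.3) and the union bound, for $u\ge0$,
$$\boldsymbol P_f(\Lambda^2>\lambda^2+2u)\le n^{-r}e^{-u},\qquad \boldsymbol P_f(Z^2>2\beta\log n+2u)\le e^{-u}. \tag{3.6}$$
For an integer $k\ge1$, a nonnegative variable with tail at most $e^{-u}$ has $k$th moment at most $k!\le k^k$. Hence
$$\|\Lambda^2\|_k\le\lambda^2+2k,\qquad \|Z^2\|_k\le2\beta\log n+2k.$$

*The second factor.* Call $U$ *deficient* if $N_U\ge N^*$ and $N_{V_U}<\epsilon N^*$. Such a window fails (a) in $(U.3)$. By $(U.4)$ and (3.1), it therefore has a testing window $W$ disjoint from $A$, with $N_W\ge K$ and $|\bar f_W-a|\ge\Delta$. If $U$ is accepted, then (3.4) for $V_U$ and for $W$ yields
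$$\Delta\le\sigma K^{-1/2}\big(2\lambda+|\zeta_{V_U}|+|\zeta_W|\big).$$
By the definition of $\Delta$, this forces $|\zeta_{V_U}|+|\zeta_W|\ge2\sqrt{2r\log n}$, and so $\zeta_{V_U}^2+\zeta_W^2\ge4r\log n$. The two variables are independent because the windows are disjoint. By (3.3), a given deficient window is thus accepted with probability at most $n^{-2r}$.

If $\hat N<\epsilon N^*$, then either $U^*$ is rejected, or $\hat U$ is accepted and deficient. The first event has probability at most $n^{-r}$ by (3.6) with $u=0$, and the second at most $n^{\beta-2r}$. Also $\hat N\ge1$, and $\epsilon N^*\le n$ because $U^*$ must satisfy (a). So for every $p>0$,
$$\boldsymbol E_f\big(\epsilon N^*/\hat N\big)^p\le1+n^{p-r}+n^{p+\beta-2r}. \tag{3.7}$$

*Conclusion.* For an integer $k>r/2$, define $p$ by $\frac1r=\frac1{2k}+\frac1{2p}$. Then $p\to r/2$ as $k\to\infty$. Since $\beta<3r/2$, we can fix $k$ so that $p<\min\{r,2r-\beta\}$. Hölder's inequality applied to (3.5) gives
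$$\|\hat f(x^0)-a\|_r\le\sigma\big(\|\Lambda\|_{2k}+\|Z\|_{2k}\big)\,\|\hat N^{-1/2}\|_{2p}.$$
By the bounds on the two factors, this implies (3.2) with
$$C_n=\Big(\sqrt{t^2+\tfrac{2k}{\log n}}+\sqrt{2\beta+\tfrac{2k}{\log n}}\,\Big)^2\big(1+n^{p-r}+n^{p+\beta-2r}\big)^{1/p}. \tag{3.8}$$
This sequence decreases to $(t+\sqrt{2\beta})^2$, which is less than $(t+1)^2$ when $\beta<1/2$. □

## 4. The case of an equidistant design

### 4.1. Parallelogram windows

On the planar grid, [S] uses parallelograms specified by one of $O(D^2)$ orientations and four dyadic lengths. Hence $\#\mathcal U=O(D^2\log^4n)$. The choice $D=\lceil n^{1/6}\rceil$ meets the requirement on $D$ in the edge estimation result of [S, Proposition 4.2]. With this choice, $(U.5)$ holds with $\beta=2/5$ for large $n$.

The boundary fragments considered there have two grey levels, so $(U.4)$ holds too. For $r\ge1$ and large $n$, the hypotheses of [S] therefore do imply (3.2) in that setting, with the original constant $(t+1)^2$.

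### 4.2. Optimality of the conditions

Let $R_n$ be the smallest $C$ for which (3.2) holds in a given example:
$$R_n=\frac{\epsilon N^*}{\sigma^2\log n}\,\|\hat f(x^0)-f(x^0)\|_r^2 .$$

**Theorem 4.1.** *Fix $\alpha,r>0$. For each item below there is a sequence of examples with $n\to\infty$ and an equidistant design which satisfy (2.1), (3.1), $(U.1)$–$(U.3)$ and $|a_m|\le1$. The parameters $\sigma,K,\epsilon$ may depend on $n$.*

*(i) The image has three regions, $\#\mathcal U=2$, and $R_n\to\infty$.*

*(ii) Given $\beta>0$ and $0<c<t+\sqrt{2\beta}$, the image has two regions, $\#\mathcal U\le n^\beta$, and $\liminf R_n\ge c^2$.*

*(iii) Given $\beta>3r/2$, the image has two regions, $\#\mathcal U\le n^\beta$, and $R_n\to\infty$.*

The proof is in the Appendix.

**Discussion 4.1.** Each of (i) and (iii) refutes the theorem of [S] as printed, whatever the constant. By (i), condition $(U.4)$ cannot be omitted. By (ii), the limiting constant in Theorem 3.1 is the best possible, and $(t+1)^2$ fails for $\beta>1/2$. By (iii), the rate itself fails for $\beta>3r/2$. We do not settle the endpoints $\beta=1/2$ and $\beta=3r/2$.

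## Appendix. Proof of Theorem 4.1

Take $d=1$, $x^0=0$ and $X_i=(i-\frac12)/n$, where $n$ is a large multiple of $20$. Each candidate will have at most two testing windows, so (2.1) holds. All lower bounds are obtained on events where some window is accepted, so they do not depend on the convention in Section 2.

**Proof of (i).** Let $\sigma=1$, and let $f$ equal $0,1,-1$ on $A=[0,\frac25]$, $(\frac25,\frac45]$, $(\frac45,1]$ respectively. Put $K=2\lceil8\lambda^2\rceil$. Then $\Delta\le4\lambda K^{-1/2}\le1$, which gives (3.1).

Let $\mathcal U=\{A,I\}$ with $I=[0,1]$. Take $\mathcal V(A)=\{[0,\frac15]\}$ and $\mathcal V(I)=\{V,W\}$, where
$$V=\big[0,\tfrac Kn\big],\qquad W=\big[\tfrac45-\tfrac K{2n},\tfrac45+\tfrac K{2n}\big].$$
Conditions $(U.1)$–$(U.3)$ hold with $\epsilon=1/2$, and $N^*=2n/5$.

In probability, $\hat f_V\to0$, $\hat f_W\to0$ and $\hat f_I\to1/5$. The thresholds $\lambda\sigma_{I,V}=\lambda\sigma_{I,W}$ tend to $1/4$. So $I$ is accepted, and hence selected, with probability tending to one. Thus $\hat f(x^0)\to1/5$ in probability while $f(x^0)=0$, and $R_n\to\infty$.

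**A construction for (ii) and (iii).** Let $f=0$ on $A=[0,\frac12]$ and $f=1$ elsewhere. The family $\mathcal U$ consists of $A$, with $\mathcal V(A)=\{[0,\frac14]\}$, and of fewer than $n^\beta$ *large* windows. Each large window is the union of $A$ and a set of $\nu\ge1$ design points outside $A$, and it has a testing window of $K$ design points in $A$.

We shall have $K\le n/4$ and $\epsilon\le1/2$. Hence $(U.1)$ and $(U.2)$ hold, $A$ satisfies (a) in $(U.3)$, and $N^*=n/2$. If some large window is accepted, then $\hat U$ is large.

Put $b=\nu/(\nu+n/2)$. By (3.3) and the union bound, with probability at least $1-n^{-r}$,
$$|\hat f_U-b|\le2\sigma\sqrt{(\beta+r)\,n^{-1}\log n}\qquad\text{for all large }U. \tag{A.1}$$

**Proof of (ii).** We may assume $c>\sqrt{2\beta}$. Let $\sigma=1$, fix an integer $s>\beta$, and put
$$h=\lfloor n^{\beta/s}/2\rfloor,\qquad \ell=\lfloor n/(2sh)\rfloor,\qquad K=s\ell,\qquad u=\sqrt{K^{-1}\log n},\qquad \nu=\lceil cun/2\rceil.$$
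Then $K\asymp n^{1-\beta/s}$, so $u\to0$ and (3.1) holds. Also $\nu\to\infty$, $\nu=o(n)$ and $b\sim cu$.

Choose $sh$ disjoint blocks of $\ell$ design points in $A$, and arrange them in $s$ groups of $h$ blocks. There are $h^s\le n^\beta/2$ sets $V$ formed by taking one block from each group. Assign to each such $V$ its own large window $U$, with $\mathcal V(U)=\{V\}$. This is possible because $\binom{n/2}{\nu}\ge n^\beta$. Then $(U.3)$ holds with $\epsilon=K/(\nu+n/2)$, and $\epsilon N^*\sim K$.

The maximum of $h$ independent standard normal variables is $(1+o_P(1))\sqrt{2\log h}$. So the set $V$ formed from the block with the highest average in each group has
$$\hat f_V=(1+o_P(1))\sqrt{2\ell^{-1}\log h}=\big(\sqrt{2\beta}+o_P(1)\big)u.$$
By (A.1), $\hat f_U=(c+o_P(1))u$ uniformly over large windows, and the threshold is $\lambda\sigma_{U,V}\sim tu$. Since $0<c-\sqrt{2\beta}<t$, the window assigned to this $V$ is accepted with probability tending to one. Therefore $\hat f(x^0)=(c+o_P(1))u$, and $\liminf R_n\ge c^2$.

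**Proof of (iii).** Fix numbers $\gamma,\rho$ and an integer $K\ge2$ with
$$\tfrac{3r}4<\gamma<\min\{r,\tfrac\beta2\},\qquad r<\rho<\gamma+\tfrac r4,\qquad K>2\gamma.$$
Put $u=\frac12(t+\sqrt{2r})^{-1}$ and $\sigma=u\sqrt{K/\log n}$, so that $\Delta=1$ and (3.1) holds. Let $h=\lfloor n^{\gamma/K}\rfloor$ and $\nu=n/2-K$, so that $b\to1/2$.

Choose $2K$ disjoint groups of $h$ design points, $K$ of them inside $A$ and $K$ outside. Consider all pairs $(V,W)$ in which $V$ takes one point from each inner group and $W$ takes one from each outer group. There are at most $n^{2\gamma}$ pairs.

Assign to each pair its own large window $U$, obtained by omitting $K$ outer design points which lie in no group. The number of such windows is of order $n^K$, so there are enough. Set $\mathcal V(U)=\{V,W\}$. Then every large window satisfies (b), and $(U.3)$ holds with $\epsilon=1/2$.

Let $\tau=\frac12-u\sqrt{2\rho}$. Since $r<\rho<5r/4$, we have $0<\tau<tu$. By the Gaussian tail asymptotics, a given observation lies within $\tau$ of $1/2$ with probability $n^{-\rho/K+o(1)}$. As $\gamma<\rho$, a given group contains such an observation with probability $n^{-(\rho-\gamma)/K+o(1)}$. By independence, all $2K$ groups do so with probability
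$$n^{-2(\rho-\gamma)+o(1)}.$$
Since $2(\rho-\gamma)<r/2$, intersecting this event with (A.1) does not change the exponent.

On the intersection, some pair $(V,W)$ has both averages within $\tau$ of $1/2$. Moreover, $\hat f_U\to1/2$ uniformly over large windows, and both thresholds tend to $tu>\tau$. So the window assigned to this pair is accepted, and $\hat f(x^0)\ge1/4$. Finally, $\sigma^2\log n$ is constant and $\epsilon N^*=n/4$. Hence
$$R_n\ge n^{1-4(\rho-\gamma)/r+o(1)}\to\infty. \qquad\square$$
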